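# The Zhang–Yeung inequality is complete for approximate conditional independence inference on four variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an implication among conditional independence statements *robust* if the conditional mutual information of its conclusion is at most a constant times that of its premises, for all distributions on finite sample spaces of any size. We determine all robust implications among four variables: they are exactly those which follow from the Shannon and Zhang–Yeung inequalities. First, we construct four families of distributions violating the Ingleton inequality, three of them from progression-free sets. Then, we show that every balanced non-Shannon inequality on four variables, written in the standard Ingleton coordinates, contains all three correction terms of a Zhang–Yeung inequality. Finally, we give a complete system of rules for robust inference on four variables and show that it has 20,968 closed sets.

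**2020 Mathematics Subject Classifications:** 94A17, 62R01, 68T37

**Key Words and Phrases:** Conditional independence inference, Approximate implication, Information inequalities, Imsets

---

## 1. Introduction

This paper concerns the approximate form of the *conditional independence* (CI) implication problem: if several CI statements nearly hold, must another one nearly hold?

The exact problem is undecidable when the number of discrete variables is unbounded (Li [12], Kühne and Yashfe [11]). For four variables it has been solved (Matúš and Studený [16], Matúš [13]; see also Studený [20]). Linear algebra supplies two sufficient conditions. One is the method of structural imsets (Studený [19], Bouckaert et al. [5]). The other is the factorization criterion of Tanaka, Studený, Takemura and Sei [21], which reaches implications that the first method misses, such as

$$a \perp\!\!\!\perp b\,|\,\emptyset,\quad a \perp\!\!\!\perp b\,|\,c,\quad a \perp\!\!\!\perp b\,|\,d,\quad c \perp\!\!\!\perp d\,|\,ab \quad\Rightarrow\quad a \perp\!\!\!\perp b\,|\,cd. \tag{1}$$

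Data can support a CI statement only approximately, so it matters which implications survive small errors. Kenig and Suciu [10] measure the error by conditional mutual information. They ask when the error of the conclusion is bounded linearly by the errors of the premises; we call such implications *robust*. Those derived from structural imsets are robust. Kenig and Suciu gave a valid implication on four variables which is not, using an example of Kaced and Romashchenko [9]. The related question for the Ingleton inequality under inclusion-minimal sets of CI assumptions was settled in [9], [20] and Boege [3].

These results leave open what happens when more premises are available. Any information inequality might yield a new robust implication. On four variables there are infinitely many independent inequalities (Matúš [14]; see also Dougherty et al. [7]), and no complete description of them is known.

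We show that on four variables the first non-Shannon inequality, that of Zhang and Yeung [23], already yields every robust implication. For every other implication there are strictly positive distributions whose premises have arbitrarily small information and whose conclusion has arbitrarily large information. The reason is a restriction on the shape of all four-variable information inequalities, known or not.

Section 2 recalls imsets and proves two lemmas on the Ingleton imset. Section 3 contains the constructions. In Section 4 we apply them to information inequalities. In Section 5 we characterize robust implications, turn the characterization into rules, and compare it with earlier methods. The Conclusions list what remains open.

## 2. Preliminaries

The set of variables is $N=\{a,b,c,d\}$, and unions of subsets are written by juxtaposition.

### 2.1. Distributions and conditional information

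A *distribution* $P$ lives on a product of four finite sets, whose sizes are not fixed. The letters $a,b,c,d$ also denote its coordinates. We write $H$ for entropy and $I$ for mutual information, with logarithms to base 2. The *multiinformation function* of $P$ is
$$m_P(S)=\sum_{i\in S}H(i)-H(S),\qquad S\subseteq N.$$

**Definition 1.** *Let $\langle A,B\,|\,C\rangle$ and $\langle A_i,B_i\,|\,C_i\rangle$, $i=1,\dots,n$, be triplets of pairwise disjoint sets. The implication*
$$\{A_i \perp\!\!\!\perp B_i\,|\,C_i\}_{i=1}^n\ \Rightarrow\ A \perp\!\!\!\perp B\,|\,C \tag{2}$$
*is* robust *if there is $\lambda\ge0$ such that $I(A;B|C)\le\lambda\sum_i I(A_i;B_i|C_i)$ for every distribution.*

### 2.2. Imsets and information inequalities

We use the notation of [19, 21]. Vectors are indexed by subsets of $N$, the unit vectors are $\delta_S$, and $\langle m,\mathsf u\rangle=\sum_S m(S)\mathsf u(S)$. A vector $\mathsf u$ is *o-standardized*, or *balanced*, if $\sum_S\mathsf u(S)=0$ and $\sum_{S\ni i}\mathsf u(S)=0$ for all $i\in N$. These vectors form a space of dimension 11. It contains the imsets
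$$\mathsf u_{\langle A,B|C\rangle}=\delta_{ABC}-\delta_{AC}-\delta_{BC}+\delta_C,$$
which satisfy $\langle m_P,\mathsf u_{\langle A,B|C\rangle}\rangle=I(A;B|C)$.

A triplet $\langle i,j\,|\,K\rangle$ with singletons $i,j$, and its imset, are *elementary*. We abbreviate the triplet to $ij|K=ji|K$; there are 24 of them. By the chain rule, each $\mathsf u_{\langle A,B|C\rangle}$ is a sum of elementary imsets. A function $m$ is *supermodular* if $\langle m,\mathsf u_\nu\rangle\ge0$ for all elementary $\nu$.

**Definition 2.** *An* information inequality *is an o-standardized real vector $\mathsf u$ with $\langle m_P,\mathsf u\rangle\ge0$ for all $P$. It is of* Shannon type *if it is a non-negative combination of elementary imsets.*

### 2.3. The Ingleton imset

The *Ingleton imset* is
$$\mathsf w=\mathsf u_{cd|a}+\mathsf u_{cd|b}+\mathsf u_{ab|\emptyset}-\mathsf u_{cd|\emptyset}.$$
We attach to it two *triangles* and a set of ten triplets:
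$$\mathcal T_a=\{cd|a,\ ac|d,\ ad|c\},\qquad \mathcal T_b=\{cd|b,\ bc|d,\ bd|c\},$$
$$\mathcal V=\mathcal T_a\cup\mathcal T_b\cup\{ab|\emptyset,\ ab|c,\ ab|d,\ cd|ab\}.$$
The swaps $a\leftrightarrow b$ and $c\leftrightarrow d$ preserve $\mathsf w$ and $\mathcal V$. Permuting $N$ gives six *versions* of the pair $(\mathsf w,\mathcal V)$. The twelve *Zhang–Yeung imsets* are the permuted forms of
$$\mathsf z=\mathsf w+\sum_{\nu\in\mathcal T_a}\mathsf u_\nu .$$

We rely on three published facts.

* **(F1)** The closure of the set of all $m_P$ is a convex cone (Zhang and Yeung [22]).
* **(F2)** The vector $\mathsf z$ is an information inequality [23].
* **(F3)** If a supermodular $m$ is non-negative on all six versions of $\mathsf w$, then it is non-negative on every information inequality (Matúš and Studený [16], Hammer et al. [8]).

Facts (F1) and (F3) are usually stated for entropy functions, of which $m_P$ is a linear image. In that form (F3) says that a polymatroid on four elements satisfying the Ingleton inequalities is a non-negative combination of entropy functions. To get our form, apply this to $S\mapsto m(\emptyset)-m(S)+M|S|$ with $M$ large.

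The next two lemmas are known; see [15, 16, 20]. For $\nu\in\mathcal V$, let $m_\nu$ be the multiinformation function of the distribution in the table. The variables that occur are bits, uniform on the solutions modulo 2, and the others are constant.

| $\nu$ | distribution | $\nu$ | distribution |
|---|---|---|---|
| $cd\vert a$ | $b=c=d$ | $cd\vert b$ | $a=c=d$ |
| $ac\vert d$ | $a=c$ | $bc\vert d$ | $b=c$ |
| $ad\vert c$ | $a=d$ | $bd\vert c$ | $b=d$ |
| $ab\vert c$ | $a+b+c=0$ | $ab\vert d$ | $a+b+d=0$ |
| $ab\vert\emptyset$ | $a=b=c=d$ | $cd\vert ab$ | $a+b+c+d=0$ |

Let $m_0$ equal 4 on $N$, 2 on the triples, 1 on the pairs other than $ab$, and 0 elsewhere.

**Lemma 1.** *The functions $-m_0$ and $m_\nu$ are dual to the vectors $\mathsf w$ and $\mathsf u_\nu$, $\nu\in\mathcal V$. Every o-standardized $\mathsf u$ satisfies*
$$\mathsf u=-\langle m_0,\mathsf u\rangle\,\mathsf w+\sum_{\nu\in\mathcal V}\langle m_\nu,\mathsf u\rangle\,\mathsf u_\nu. \tag{3}$$
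*Moreover, $m_0$ takes the value $+1$ on the five other versions of $\mathsf w$.*

*Proof.* From the table, $m_\nu$ is 1 on $\mathsf u_\nu$, is 0 on the nine other imsets from $\mathcal V$, and is 0 on $\mathsf w$. By substitution, $m_0$ vanishes on all ten imsets from $\mathcal V$. The expansion
$$\mathsf w=\delta_{acd}+\delta_{bcd}+\delta_{ab}+\delta_c+\delta_d-\delta_{ac}-\delta_{ad}-\delta_{bc}-\delta_{bd}-\delta_{cd}$$
gives $\langle m_0,\mathsf w\rangle=4+0-5=-1$, and $4+1-4=1$ for any other version. Hence the eleven vectors are linearly independent. They form a basis, and (3) follows. ∎

**Lemma 2.** *For each of the 14 elementary triplets $\tau\notin\mathcal V$ there is a three-element subset of $\mathcal V$, the* mask *of $\tau$, with*
$$\mathsf w+\mathsf u_\tau=\sum_{\nu\in\operatorname{mask}(\tau)}\mathsf u_\nu. \tag{4}$$
*In particular, $\langle m_0,\mathsf u_\tau\rangle=1$, and $m_0$ is supermodular.*

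*Proof.* The difference $\mathsf u_{ij|lK}-\mathsf u_{ij|K}$ is symmetric in $i,j,l$. Using this four times gives
$$\begin{aligned}
\mathsf w&=\mathsf u_{cd|a}+\mathsf u_{cd|b}+\mathsf u_{ab|\emptyset}-\mathsf u_{cd|\emptyset}\\
&=\mathsf u_{ac|d}+\mathsf u_{cd|b}+\mathsf u_{ab|\emptyset}-\mathsf u_{ac|\emptyset}\\
&=\mathsf u_{ac|d}+\mathsf u_{cd|b}+\mathsf u_{ab|c}-\mathsf u_{ac|b}\\
&=\mathsf u_{ac|d}+\mathsf u_{cd|ab}+\mathsf u_{ab|c}-\mathsf u_{ac|bd}\\
&=\mathsf u_{ab|d}+\mathsf u_{cd|ab}+\mathsf u_{ab|c}-\mathsf u_{ab|cd}.
\end{aligned} \tag{5}$$
Under the two swaps these lines give $1+4+4+4+1$ identities, one for each $\tau$. They define the masks. Pairing (4) with $m_0$ gives the last claim. ∎

The equality of the first and last lines of (5) is the relation from which (1) is derived in [21].

## 3. Four families of distributions

By (F2), a large violation of the Ingleton inequality forces a large conditional information in each triangle. We show that one large term in each triangle suffices, and that the two terms can be chosen freely.

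**Definition 3.** *Let $\sigma\in\mathcal T_a$ and $\sigma'\in\mathcal T_b$. A distribution $P$ is an $(\varepsilon,K)$-*witness *for $(\sigma,\sigma')$ if $\langle m_P,\mathsf w\rangle\le-K$ and $\langle m_P,\mathsf u_\nu\rangle\le\varepsilon$ for all eight triplets $\nu\in\mathcal V\setminus\{\sigma,\sigma'\}$.*

### 3.1. Progression-free sets

Let $q$ be a large prime. By Behrend's theorem [2], the set $\{1,\dots,(q-1)/2\}$ has a subset $\Lambda$ without non-trivial three-term arithmetic progressions and of size $k\ge q\,2^{-O(\sqrt{\log q})}$. Regard $\Lambda$ as a subset of the field $\mathbb F_q$. For $t,t_1,t_2\in\Lambda$, the equation $t_1+t_2=2t$ still forces $t_1=t_2=t$. Put
$$\eta=\log(q/k)=O(\sqrt{\log k}).$$

We use the triple system of Ruzsa and Szemerédi [17]. Choose $\gamma\in\mathbb F_q$ and $t\in\Lambda$ uniformly and independently, and put $\alpha=\gamma-t$ and $\beta=\gamma+t$. Each of $\alpha,\beta,\gamma$ is uniform and independent of $t$, and any two determine $(\gamma,t)$. Hence
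$$I(\alpha;\beta)=I(\alpha;\gamma)=I(\beta;\gamma)=\eta,\qquad I(\alpha;\beta|\gamma)=\log k.$$
If $\alpha+t_1=\beta-t_2$, then $t_1+t_2=2t$. Therefore
$$(\alpha+\Lambda)\cap(\beta-\Lambda)=\{\gamma\}. \tag{6}$$

In the next three lemmas, $c$ is independent of $(\alpha,\beta,\gamma)$, and $a,b,d$ are functions of $(c,\alpha)$, $(c,\beta)$, $(c,\gamma)$ respectively. Data processing then gives
$$I(a;b|c),\ \ I(a;d|c),\ \ I(b;d|c)\ \le\ \eta. \tag{7}$$

### 3.2. Three families built on progression-free sets

**Lemma 3.** *There is an $(\eta+3,\ \log k-\eta-3)$-witness for $(ac|d,\ bc|d)$.*

*Proof.* Let $c$ be a uniformly random map from $\mathbb F_q$ to a set of size $k^2$. Let $a$ be the multiset of its values on $\alpha+\Lambda$, let $b$ be the multiset of its values on $\beta-\Lambda$, and let $d=c(\gamma)$. Then (7) holds.

Given $(c,\alpha)$, the value $d$ is a uniform draw from the multiset $a$. Hence $I(c;d|a)=0$, and likewise $I(c;d|b)=0$.

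By (6), the law of $(a,b,d)$ can be generated as follows. Take $2k-1$ independent uniform values and call the first one $d$. Form $a$ from $d$ and $k-1$ of the others, and $b$ from $d$ and the remaining $k-1$. Thus $I(a;b|d)=0$.

The expected number of distinct values common to $a$ and $b$ is at most $1+(k-1)^2/k^2\le2$, and $d$ is one of them. Jensen's inequality gives
$$I(c;d|ab)\le H(d|ab)\le1.$$
The multiplicity $\mu$ of $d$ in $a$ also has mean at most 2. So $H(d|a)=\log k-\mathbb E\log\mu\ge\log k-1$, and the same bound holds for $H(d|b)$. Since $H(d)=2\log k$,
$$I(a;b)=I(a;b|d)+H(d)-H(d|a)-H(d|b)+H(d|ab)\le3.$$

Finally, $I(c;d)\ge2\log k-\log q=\log k-\eta$. The first line of (5) gives the bound on $\langle m_P,\mathsf w\rangle$. ∎

**Lemma 4.** *There is an $(\eta+1,\ \log k-\eta-1)$-witness for $(cd|a,\ bc|d)$.*

*Proof.* Let $c$ be a uniformly random bijection from $\mathbb F_q\times\{0,\dots,k\}$ onto a fixed set of size $q(k+1)$. For $r\in\mathbb F_q$ put
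$$D_r=\{c(x,0):x\in r-\Lambda\}\ \cup\ \{c(r,1),\dots,c(r,k)\}.$$
These are distinct sets of size $2k$. Define
$$a=c(\alpha,0),\qquad b=\{D_r:r\in\beta-\Lambda\},\qquad d=D_\gamma.$$
Then (7) holds.

Given $(c,\beta)$, the set $d$ is a uniform member of the family $b$. Hence $I(c;d|b)=0$ and $H(d|b)=\log k$.

We have $a\in D_r$ exactly when $r\in\alpha+\Lambda$. By (6), $d$ is the only member of $b$ containing $a$. So $d$ is a function of $(a,b)$, and $I(c;d|ab)=0$.

Since $a\in d$, we have $H(a|d)\le\log 2k$. Also $H(a|cd)\ge H(a|c,\gamma)=\log k$. Hence $I(a;c|d)\le1$.

Next, condition on $(\alpha,\beta,\gamma)$ and on the values of $c$ outside the $k+1$ positions
$$(\alpha,0),\ (\gamma,1),\ \dots,\ (\gamma,k).$$
The remaining $k+1$ values occupy these positions in uniformly random order. All of them lie in $D_\gamma$, and by (6) none lies in another member of $b$. So the conditioning fixes $b$ and $d$, and leaves $a$ uniform on $k+1$ values. Thus $H(a|bd)\ge\log(k+1)$, which gives $I(a;b|d)\le1$. It also gives
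$$H(a|b)=H(d|b)+H(a|bd)\ge\log\big(k(k+1)\big).$$
As $H(a)=\log(q(k+1))$, we obtain $I(a;b)\le\eta$.

Finally, $I(a;c)=H(a)-\log q=\log(k+1)$. Apply the second line of (5). ∎

The next construction compresses $a$ to remove its dependence on $b$. This step is an explicit form of the hashing used in [9, 15].

**Lemma 5.** *There is an $(\eta,\ \log k-2\eta)$-witness for $(cd|a,\ cd|b)$.*

*Proof.* Let $c=(c_r)_{r\in\mathbb F_q}$ be uniform among the vectors over $\mathbb F_q$ with coordinate sum 0. Obtain $d$ from $c$ by adding 1 to the coordinate $c_\gamma$. Put
$$y_j=\sum_{r\notin\alpha+\Lambda}r^jc_r\qquad(j=0,\dots,k-2;\ \ 0^0=1),$$
and define
$$a=(\alpha,y),\qquad b=\big(\beta,\ (c_r)_{r\notin\beta-\Lambda}\big).$$
Then (7) holds.

The vector $d$ is uniform among the vectors with sum 1 and is independent of $(\alpha,\beta,\gamma)$. The coordinate $c_\gamma$ is used neither in $a$ nor in $b$. So $a,b,c$ are functions of $(d,\alpha)$, $(d,\beta)$, $(d,\gamma)$ respectively, and
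$$I(a;b|d),\ \ I(a;c|d),\ \ I(b;c|d)\ \le\ \eta.$$

Condition on $\alpha$ and $b$, which fixes $\gamma$. The $k-1$ coordinates $c_r$ with $r\in(\beta-\Lambda)\setminus\{\gamma\}$ are then independent and uniform. By (6), all of them occur in the sums $y_j$, and every other term of these sums is known. Their coefficients form an invertible Vandermonde matrix. Hence $y$ is conditionally uniform and determines these coordinates.

The zero sum then determines $c_\gamma$. Thus $c$ is a function of $(a,b)$, and $I(c;d|ab)=0$. Furthermore,
$$H(a|b)=\log k+(k-1)\log q,\qquad H(a)\le k\log q,$$
so $I(a;b)\le\eta$.

Finally, $(c,d)$ carries the same information as $(c,\gamma)$. Hence $I(a;b|cd)=I(\alpha;\beta|\gamma)=\log k$. Apply the last line of (5). ∎

### 3.3. A family built on random subsets

The last case needs no arithmetic. Its second step is a covering by random permutations, in the manner of Ahlswede [1].

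**Lemma 6.** *For every $k\ge1$ there is a $(1,\ \log k-3)$-witness for $(ac|d,\ bd|c)$.*

*Proof.* In a set $W$ of size $3k$, choose uniformly two disjoint $k$-element subsets $c,d_0$ and an element $e$ outside both. Put $a=c\cup\{e\}$ and $b_0=d_0\cup\{e\}$.

Given $a$, the element $e\in a$ and the subset $d_0\subseteq W\setminus a$ are independent. The pair $(a,b_0)$ determines $e$, and hence $c$ and $d_0$. Using symmetry,
$$I(c;d_0|a)=I(c;d_0|b_0)=I(c;d_0|ab_0)=0.$$
The element $e$ is uniform on $2k$ values given $c$, on $k$ values given $(c,d_0)$, and on $k+1$ values given $(c,b_0)$. Using symmetry again,
$$I(a;d_0|c),\ \ I(a;b_0|c),\ \ I(b_0;c|d_0),\ \ I(a;b_0|d_0)\ \le1,\qquad I(a;b_0|cd_0)=\log k.$$
The first and last lines of (5) now give
$$I(a;b_0)-I(c;d_0)\le2-\log k. \tag{8}$$

It remains to make $I(a;b_0)$ small. The pair $(a,b_0)$ is uniform on the set $E$ of pairs of $(k+1)$-element sets with exactly one common element. Let $\rho$ be the density of $E$ among all pairs of $(k+1)$-element sets, so that $I(a;b_0)=\log(1/\rho)$.

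Put $L=\lceil1/\rho\rceil$. Take permutations $\pi_1,\dots,\pi_L$ of $W$ and an independent uniform index $J$, and define
$$b=\pi_J(b_0),\qquad d=\pi_J(d_0).$$
Consider the indices $j$ with $(a,\pi_j^{-1}(b))\in E$; one of them is $J$. For independent uniformly random permutations, their expected number is $1+(L-1)\rho\le2$. Fix permutations for which the expected number is at most 2. Then $H(J|ab)\le1$. Since $(a,b,J)$ determines $c$, we get $I(c;d|ab)\le1$.

The index $J$ is independent of $(a,c)$. It is also independent of $(b,d)$, because the law of $(b_0,d_0)$ is invariant under permutations of $W$. Each of the six triplets
$$cd|a,\quad ad|c,\quad ab|c,\quad cd|b,\quad bc|d,\quad ab|d$$
can be written as $xy|z$ with $\{x,z\}$ equal to $\{a,c\}$ or $\{b,d\}$. For each of them,
$$I(x;y|z)\le I(x;yJ|z)=I(x;y|zJ).$$
The right side is the value computed above for $(a,b_0,c,d_0)$. So all six are at most 1, and $I(c;d|a)=I(c;d|b)=0$.

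Finally, $H(b)=H(b_0)$ and $H(a,b,J)=H(a,b_0)+\log L$, with the same identities for $c,d$. Hence
$$I(a;b)=I(a;b_0)-\log L+H(J|ab)\le1,$$
$$I(c;d)=I(c;d_0)-\log L+H(J|cd).$$
Subtracting and using (8) gives $\langle m_P,\mathsf w\rangle=I(a;b)-I(c;d)\le3-\log k$. ∎

## 4. The case of an information inequality

We first determine which CI terms can repair the Ingleton inequality.

**Lemma 7.** *Let $\mathcal S$ be a set of elementary triplets. The vector $\mathsf w+\lambda\sum_{\nu\in\mathcal S}\mathsf u_\nu$ is an information inequality for some $\lambda\ge0$ if and only if $\mathcal S\not\subseteq\mathcal V$, or $\mathcal T_a\subseteq\mathcal S$, or $\mathcal T_b\subseteq\mathcal S$.*

*Proof.* In these cases $\lambda=1$ works, by (4) or (F2).

Otherwise $\mathcal S\subseteq\mathcal V\setminus\{\sigma,\sigma'\}$ for some $\sigma\in\mathcal T_a$ and $\sigma'\in\mathcal T_b$. Under the two swaps, the nine possible pairs form four orbits, of sizes $2,4,1,2$. Lemmas 3–6 treat one pair from each. So, for arbitrarily large $k$, there is a distribution with
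$$\Big\langle m_P,\ \mathsf w+\lambda\sum_{\nu\in\mathcal S}\mathsf u_\nu\Big\rangle\le-\log k+(1+\lambda)\,O(\sqrt{\log k}).$$
For fixed $\lambda$, this is eventually negative. ∎

**Theorem 1.** *Let $\mathsf u$ be an (o-standardized) information inequality on four variables which is not of Shannon type. Then, after a permutation of the variables,*
$$\mathsf u=\lambda_0\,\mathsf w+\sum_{\nu\in\mathcal V}\lambda_\nu\,\mathsf u_\nu, \tag{9}$$
*where $\lambda_0>0$, all $\lambda_\nu\ge0$, and $\lambda_\nu>0$ for all three $\nu\in\mathcal T_a$.*

*Proof.* By Farkas' lemma there is a supermodular $m$ with $\langle m,\mathsf u\rangle<0$. By (F3) we may permute the variables so that $\langle m,\mathsf w\rangle<0$.

Expand $\mathsf u$ by (3). Each $\lambda_\nu=\langle m_\nu,\mathsf u\rangle$ is non-negative, because $m_\nu$ comes from a distribution. Pairing (9) with $m$ then shows that $\lambda_0>0$.

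Let $\mathcal S=\{\nu\in\mathcal V:\lambda_\nu>0\}$ and $\lambda=\max_\nu\lambda_\nu/\lambda_0$. Then $\mathsf w+\lambda\sum_{\nu\in\mathcal S}\mathsf u_\nu$ is an information inequality. By Lemma 7, $\mathcal S$ contains a triangle. Swap $a$ and $b$ if necessary. ∎

**Remark 1.** The restriction to o-standardized vectors loses nothing. By Chan [6], every valid linear entropy inequality is the sum of a valid balanced one and a non-negative combination of the terms $H(i\,|\,N\setminus i)$.

## 5. The case of a CI implication

We can now prove the main result.

**Theorem 2.** *Consider an implication (2) on four variables, and put $\mathsf s=\sum_i\mathsf u_{\langle A_i,B_i|C_i\rangle}$. The following conditions are equivalent.*

(a) *There are $\varepsilon>0$ and $K\ge0$ such that every strictly positive distribution with $I(A_i;B_i|C_i)\le\varepsilon$ for all $i$ satisfies $I(A;B|C)\le K$.*

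(b) *The implication is robust.*

(c) *For some $\lambda\ge0$, the vector $\lambda\mathsf s-\mathsf u_{\langle A,B|C\rangle}$ is a non-negative combination of the 24 elementary imsets and the 12 Zhang–Yeung imsets.*

*Proof.* Fact (F2) gives (c)⇒(b), and (b)⇒(a) is immediate.

For (a)⇒(b), suppose that some $P$ violates the inequality of Definition 1 with $\lambda=(K+1)/\varepsilon$. A positive multiple $m$ of $m_P$ then satisfies
$$\langle m,\mathsf u_{\langle A,B|C\rangle}\rangle=K+1,\qquad\langle m,\mathsf s\rangle<\varepsilon.$$
By (F1), $m$ is a limit of multiinformation functions. Entropy is continuous on each finite sample space, so these can be taken from strictly positive distributions. This contradicts (a).

For (b)⇒(c), let $\mathsf u=\lambda\mathsf s-\mathsf u_{\langle A,B|C\rangle}$ be an information inequality. If it is of Shannon type, we are done. Otherwise, permute the variables and write it as in Theorem 1.

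Put $s_0=\langle m_0,\mathsf s\rangle$ and $s_\nu=\langle m_\nu,\mathsf s\rangle$. These numbers are non-negative, since $m_0$ and $m_\nu$ are supermodular. For $\nu\in\mathcal T_a$ we have $0<\lambda_\nu\le\lambda s_\nu$, so $s_\nu>0$. By (3),
$$\mathsf u+\theta\mathsf s=(\lambda_0-\theta s_0)\,\mathsf w+\sum_{\nu\in\mathcal V}(\lambda_\nu+\theta s_\nu)\,\mathsf u_\nu .$$
If $s_0>0$, the choice $\theta=\lambda_0/s_0$ gives a vector of Shannon type. If $s_0=0$, choose $\theta\ge0$ so large that $\lambda_\nu+\theta s_\nu\ge\lambda_0$ for all $\nu\in\mathcal T_a$. Then $\mathsf u+\theta\mathsf s-\lambda_0\mathsf z$ is of Shannon type. In both cases (c) holds with $\lambda+\theta$. ∎

### 5.1. An equivalent formulation by rules

By the chain rule, it suffices to consider elementary premises and conclusions. A *model* is a set of elementary triplets. It is *robustly closed* if it contains every elementary triplet that it implies robustly.

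An implication is *structural* if (c) holds without Zhang–Yeung imsets. The models closed under these implications are the *structural models*. By Farkas' lemma, they are exactly the zero sets $\{\nu:\langle m,\mathsf u_\nu\rangle=0\}$ of supermodular functions. On four variables there are 22,108 of them [4, 19].

By (4) and (F2), the following rule is robust with $\lambda=2$, for every version of $\mathcal V$ and every elementary $\tau\notin\mathcal V$:
$$\text{a triangle of }\mathcal V,\ \ \operatorname{mask}(\tau)\quad\Rightarrow\quad\tau. \tag{10}$$

**Definition 4.** *A model is* exceptional *if it is contained in a version of $\mathcal V$ and contains both a triangle and a mask of that version.*

**Theorem 3.** *A model on four variables is robustly closed if and only if it is structural and not exceptional. There are exactly 20,968 such models.*

*Proof.* A robustly closed model is structural. By (10), it is not exceptional.

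For the converse, we begin with an observation. Given any $\mathcal M\subseteq\mathcal V$, put
$$m_1=\sum_{\nu\in\mathcal V\setminus\mathcal M}m_\nu.$$
By Lemmas 1 and 2, the zero set of $m_0+m_1$ is $\mathcal M$. Thus every subset of $\mathcal V$ is structural.

Now let $\mathcal M$ be a non-exceptional zero set of a supermodular $m$. By Theorem 2(c), it suffices to find a supermodular function with zero set $\mathcal M$ which is non-negative on the Zhang–Yeung imsets. If $m$ is non-negative on all versions of $\mathsf w$, take $m$ itself. Otherwise we may assume $\langle m,\mathsf w\rangle<0$, and (4) gives $\mathcal M\subseteq\mathcal V$. There are two cases.

* If $\mathcal M$ contains no mask, take $m_1$. For $\tau\notin\mathcal V$, (4) gives $\langle m_1,\mathsf u_\tau\rangle=|\operatorname{mask}(\tau)\setminus\mathcal M|>0$, so its zero set is $\mathcal M$. By (F2), it is non-negative on the Zhang–Yeung imsets.
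* If $\mathcal M$ contains no triangle, take $m_0+m_1$. On the two Zhang–Yeung imsets belonging to $\mathsf w$, the function $m_0$ is $-1$ and $m_1$ is at least 1. On the other ten, both are non-negative, by Lemma 1 and (F2).

It remains to count the exceptional models, all of which are structural. Suppose a mask of $\mathcal V$ lies in a version $\mathcal V'$, and let $m_0'$ be the corresponding version of $m_0$. Then (4) gives $\langle m_0',\mathsf w\rangle\le0$, so the two versions coincide by Lemma 1. Each exceptional model therefore belongs to exactly one version.

There are 128 models with $\mathcal T_a\subseteq\mathcal M\subseteq\mathcal V$. By (5), such a model contains a mask exactly when it contains

* $ab|\emptyset$ and one of $cd|b$, $bc|d$, $bd|c$; or
* $ab|c$ and one of $cd|b$, $bc|d$, $cd|ab$; or
* $ab|d$ and one of $cd|b$, $bd|c$, $cd|ab$.

Sort the models without a mask by their intersection with $\{ab|\emptyset,\ ab|c,\ ab|d\}$. The empty intersection gives 16 models, each singleton gives 2, and each of the four larger intersections gives 1. This leaves $128-26=102$ models with a mask. The same count holds for $\mathcal T_b$, and 14 of the 16 models containing both triangles contain a mask.

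Each version thus has $102+102-14=190$ exceptional models, and $22{,}108-6\cdot190=20{,}968$. ∎

**Corollary 1.** *On four variables, structural implication together with the rules (10) derives exactly the robust implications. A robust implication with at most four premises, all elementary, is structural.*

*Proof.* Robust implications compose, so all derived implications are robust. A structural model closed under (10) is not exceptional, so it is robustly closed. This proves the first claim.

If the structural closure of a set $\mathcal S$ of elementary premises is exceptional, then $\mathcal S$ lies in a version of $\mathcal V$. It is then structural, and hence itself exceptional. A mask shares at most one triplet with a triangle, so $|\mathcal S|\ge5$. ∎

### 5.2. Some examples

**Example 1.** The implication (1) is valid for all discrete distributions; up to renaming, it is (21) in [21]. Its premises lie in $\mathcal V$ and contain no triangle, while its conclusion lies outside $\mathcal V$. By Theorem 3, it is not robust.

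This remains so after adding any two premises from $\mathcal T_a$ and any two from $\mathcal T_b$. By Theorem 2, for every $\varepsilon>0$ some strictly positive distribution satisfies all eight premises within $\varepsilon$ and has $I(a;b|cd)>1/\varepsilon$. Adding a whole triangle instead makes the implication robust, by (10).

**Example 2.** The six-variable implication found by computer in [21, Section 5] is
$$\begin{gathered}c \perp\!\!\!\perp d\,|\,abef,\quad a \perp\!\!\!\perp f\,|\,bde,\quad b \perp\!\!\!\perp e\,|\,acf,\\ e \perp\!\!\!\perp f\,|\,ac,\quad e \perp\!\!\!\perp f\,|\,bd,\quad e \perp\!\!\!\perp f\,|\,ab\end{gathered}\quad\Rightarrow\quad e \perp\!\!\!\perp f\,|\,abcd.$$
When $a$ and $b$ are constant, it becomes (1) with $e,f$ in place of $a,b$. Hence it is not robust either.

### 5.3. Relation to earlier methods

Condition (c) is the linear program of Bouckaert et al. [5] with twelve additional columns. On four variables, this enlarged program decides robustness.

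Exact inference on four discrete variables has 18,478 closed models (Šimeček [18]). Robust inference therefore lies strictly between structural and exact inference. The number 20,968 was found by Boege, Bolt and Studený [4] as the count of self-adhesive structural models, a class introduced as an outer approximation to the exact ones. Theorem 3 shows that no linear information inequality can reduce this number.

**Remark 2.** The classification depends on measuring errors by mutual information. For a density $p$, let $\Delta(xy|z)$ be the $\ell_1$ distance between $p(xyz)$ and $p(z)p(x|z)p(y|z)$. Consider the densities
$$p(abcd),\quad p(a|c)\,p(bcd),\quad p(a|c)\,p(bc)\,p(d|b),\quad p(abc)\,p(d|b),\quad p(a)\,p(bcd).$$
Their consecutive $(a,d)$-marginals differ by at most $\Delta(ad|c)$, $\Delta(cd|b)$, $\Delta(ab|c)$ and $\Delta(ab|\emptyset)$. Hence $\Delta(ad|\emptyset)$ is at most the sum of these four errors. Yet this implication is not robust in our sense, by Theorem 3.

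## Conclusions

We have solved the approximate CI implication problem for four discrete variables, with errors measured by conditional mutual information and no bound on the sample spaces. Structural imsets and the Zhang–Yeung inequality give all robust implications. The proof shows that every balanced non-Shannon inequality on four variables contains a Zhang–Yeung triangle.

Two related classifications are not settled here. One is for total variation, which differs from ours by Remark 2. The other is for implications that hold exactly on limits of entropy functions, a question raised in [9]. Our witnesses do not answer it, because their total entropy is much larger than their violation of the Ingleton inequality. We also do not know which inequalities suffice for robust inference on five variables.
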